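# A corrected equivalence condition for estimation of distribution algorithms, with a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Estimation of distribution algorithms; Bayesian networks; Factorizations; Equivalence classes; Neighborhood systems

## Abstract

Two objective functions are equivalent for an estimation of distribution algorithm (EDA) with infinite population if, from every starting point, the algorithm assigns the same probabilities to equally ranked solutions. The main theorem of Echegoyen, Santana, Mendiburu and Lozano (2015) characterizes this relation by a set of matrices attached to the numerator of a Bayesian network factorization. We show that the theorem is false as stated: necessity fails with three binary variables, and sufficiency fails with five. We then give a short, self-contained proof of a corrected condition, which counts the rows of the numerator and denominator matrices with signs. It holds for injective functions, any fixed Bayesian network and any rank-based selection that preserves supports, with conditional distributions taken to be uniform when the conditioning event has probability zero. The original statement is recovered for marginal product factorizations, and its sufficiency half for chordal Markov networks. The chain on three binary variables has 315 equivalence classes, rather than the reported 630.

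## 1. Introduction

Estimation of distribution algorithms (EDAs) [1] optimize a function by repeatedly selecting good solutions, fitting a probabilistic model to them and sampling that model. Because the model retains only part of the information in the selected solutions, different problems can produce the same search. Deciding when this happens is the first step towards a classification of problems.

Echegoyen et al. studied this question for univariate models in [2] and for Bayesian networks in [3]. We keep their assumptions: i) the population is infinite, ii) selection depends only on ranks and preserves the set of solutions with positive probability, and iii) the objective function is injective. The main result of [3], its Theorem 1, attaches a set of matrices $G_\pi$ to each function $\pi$ and asserts that two functions are equivalent exactly when these sets coincide. We call this assertion the *matrix criterion*.

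The matrix criterion cannot be proved as it stands, and the theorem proved here is a correction of it. Firstly, we give a counterexample to each implication. Secondly, we prove a necessary and sufficient condition for the same class of algorithms and the same notion of equivalence. Conditioning on an event of probability zero is left undefined in [3], and we use the uniform distribution in that case. Sufficiency then comes from a product formula, and necessity from a single initial population followed for one generation. The only outside fact used is an integral formula for the logarithm. Finally, we deduce the parts of the matrix criterion that hold for chordal and marginal product models, and we restore the invariance of local optima that [3] derived from it. We are not aware of an earlier correction.

Several ingredients have precedents. Testing the algorithm on populations with a prescribed support is an idea of [3]. Counting families and parent sets with opposite signs is the idea behind Studený's standard imset [4], and the change of variables in our proof amounts to the summation over supersets used for characteristic imsets [5]. The closest mathematical result is the uniqueness of the minimal Horn matrix of a rational maximum likelihood estimator, found in Clarke and Cox [6, Proposition 6.11] and applied to staged trees, which include Bayesian networks, by Duarte, Marigliano and Sturmfels [7, Corollary 16]. Their unique factorization argument suffices for binary tournament selection, but not for all the selection operators allowed in [3] (see Section 4.3). Sei, Aoki and Takemura [8] studied the permutations of a sample space that preserve a hierarchical model, and observed that these need not preserve each of its maximal marginals. Our first counterexample is an instance of that phenomenon.

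Section 2 describes the algorithm and the equivalence relation. Section 3 states the matrix criterion and refutes it. Section 4 proves the corrected condition. Sections 5 and 6 apply it to chordal Markov networks and to neighborhood systems, and Section 7 concludes.

## 2. EDAs with infinite populations

### 2.1. Problems and populations

The search space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is finite and has at least two elements. Let $R=\{1,\dots,|\mathcal X|\}$ be the set of ranks. An injective function is identified with the bijection $\pi:R\to\mathcal X$ that lists the solutions from best to worst.

A population is an element $\mathbf p$ of the simplex $\Omega$ of probability vectors on $R$, with $p_r$ the probability of $\pi(r)$. For $B\subseteq R$ we write $\mathbf p(B)=\sum_{r\in B}p_r$. The *support* of $\mathbf p$ is $\{r:p_r>0\}$, and $\mathbf p$ is *positive* if its support is $R$.

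### 2.2. Selection

Selection is a map $\phi:\Omega\to\Omega$ which does not depend on $\pi$, and for which $\phi(\mathbf p)$ and $\mathbf p$ always have the same support. These are Properties 1 and 2 of [3]. Nothing else is assumed about $\phi$, not even continuity.

### 2.3. Approximation

Fix a directed acyclic graph on $\{1,\dots,n\}$. Let $P_i$ be the parent set of $i$, and let $F_i=P_i\cup\{i\}$ be its family. Given $\pi$, a selected population $\mathbf q$ defines a distribution $p$ on $\mathcal X$ by $p(\pi(r))=q_r$. The approximation step returns the vector $\mathcal M(\mathbf q,\pi)\in\Omega$ with coordinates

$$
\mathcal M(\mathbf q,\pi)_r=\prod_{i=1}^n p(x_i\mid \boldsymbol x_{P_i}),\qquad \boldsymbol x=\pi(r). \tag{1}
$$

If $p(\boldsymbol x_{P_i})=0$, we set $p(x_i\mid\boldsymbol x_{P_i})=1/|\mathcal X_i|$. Then, with $\mathbf u$ the uniform vector,

$$
\mathcal M(\mathbf q,\pi)=\lim_{\varepsilon\downarrow0}\mathcal M\big((1-\varepsilon)\mathbf q+\varepsilon\mathbf u,\pi\big). \tag{2}
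$$

Indeed, a factor of (1) with $p(\boldsymbol x_{P_i})>0$ is continuous at $\mathbf q$, and any other factor equals $1/|\mathcal X_i|$ for every $\varepsilon>0$. The convention is never invoked in a run that starts from a positive vector. Neither the counterexamples nor the necessity half of our theorem depend on it.

### 2.4. Equivalent functions

One generation of the algorithm $\mathcal A$ is the map $\mathcal G(\mathbf p,\pi)=\mathcal M(\phi(\mathbf p),\pi)$. Its $t$-th iterate is denoted by $\mathcal G^t$.

**Definition 1** ([3]). The functions $\pi_1$ and $\pi_2$ are *equivalent under* $\mathcal A$ if $\mathcal G^t(\mathbf p_0,\pi_1)=\mathcal G^t(\mathbf p_0,\pi_2)$ for all $\mathbf p_0\in\Omega$ and all $t\ge1$.

Vectors concentrated on one rank are fixed points for every function, so it makes no difference whether they are admitted as starting points.

## 3. Factorizations and the matrix criterion

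### 3.1. The matrices of a function

For $K\subseteq\{1,\dots,n\}$, let $O_K^\pi$ be the partition of $R$ in which $r$ and $s$ lie together when $\pi(r)$ and $\pi(s)$ agree on the coordinates in $K$. In particular, $O^\pi_\emptyset=\{R\}$. In [3] this partition is written as a matrix with one part per row, sorted canonically, so two matrices are equal exactly when the partitions are equal. We keep the words *matrix* and *row*. If $\boldsymbol x=\pi(r)$ and $B$ is the row of $O_K^\pi$ containing $r$, then $p(\boldsymbol x_K)=\mathbf q(B)$.

Writing each factor of (1) as $p(\boldsymbol x_{F_i})/p(\boldsymbol x_{P_i})$ and cancelling gives the *irreducible expression*

$$
\prod_K p(\boldsymbol x_K)^{c(K)},\qquad c(K)=|\{i:F_i=K\}|-|\{i:P_i=K\}|.
$$

The set $G_\pi=\{O_K^\pi:c(K)>0\}$ collects the matrices of its numerator. The matrix criterion [3, Theorem 1] asserts that, for every Bayesian network, $\pi_1$ and $\pi_2$ are equivalent if and only if $G_{\pi_1}=G_{\pi_2}$.

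Both of the following counterexamples work for every $\phi$ allowed in Section 2.2.

### 3.2. Equivalent functions with different matrices

Consider the binary chain $X_1\to X_2\to X_3$, whose irreducible expression is

$$
\frac{p(x_1,x_2)\,p(x_2,x_3)}{p(x_2)}. \tag{3}
$$

Let $\pi_1=(111,010,001,100,011,101,110,000)$, which is the example in [3, Table 4]. Let $\pi_2$ be obtained by exchanging its third and fourth solutions. Table 1 shows that $G_{\pi_1}\ne G_{\pi_2}$.

**Table 1.** Rows of the matrices of $\pi_1$ and $\pi_2$.

| Matrix | $\pi_1$ | $\pi_2$ |
|---|---|---|
| $O_{12}$ | {1,7}, {2,5}, {3,8}, {4,6} | {1,7}, {2,5}, {3,6}, {4,8} |
| $O_{23}$ | {1,5}, {2,7}, {3,6}, {4,8} | {1,5}, {2,7}, {3,8}, {4,6} |
| $O_{2}$ | {1,2,5,7}, {3,4,6,8} | {1,2,5,7}, {3,4,6,8} |

Nevertheless, every rank lies in the same two numerator rows, and in the same denominator row, for both functions. At rank 3, for instance, both give

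$$
\frac{(q_3+q_8)(q_3+q_6)}{q_3+q_4+q_6+q_8}.
$$

If the denominator vanishes at some rank, then (1) is zero there for both functions, because its first two factors multiply to $p(x_1,x_2)=0$. Hence $\mathcal M(\cdot,\pi_1)=\mathcal M(\cdot,\pi_2)$, and the functions are equivalent.

The necessity argument in [3] infers that a row of $O_K^{\pi_1}$ must be a row of $O_K^{\pi_2}$. Here the row $\{3,8\}$ moves to the other matrix, while $\{1,7\}$ stays where it was.

### 3.3. Non-equivalent functions with the same matrices

Take five binary variables with $P_1=\emptyset$, $P_2=P_3=\{1\}$, $P_4=\{1,3\}$ and $P_5=\{2,3\}$. The irreducible expression is

$$
\frac{p(x_1,x_2)\,p(x_1,x_3,x_4)\,p(x_2,x_3,x_5)}{p(x_1)\,p(x_2,x_3)}. \tag{4}
$$

Let $\pi_1$ be any ranking beginning with $00000,\,10100$. Put $\pi_2=\sigma\circ\pi_1$, where $\sigma(\boldsymbol x)=(x_2,x_1,x_3,x_5,x_4)$. Passing from $\pi_1$ to $\pi_2$ fixes $O_{12}$ and exchanges $O_{134}$ with $O_{235}$. Therefore $G_{\pi_1}=G_{\pi_2}$.

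The ranking $\pi_2$ begins with $00000,\,01100$. Starting from $\mathbf p_0=(\frac12,\frac12,0,\dots,0)$, selection gives $(a,1-a,0,\dots,0)$ for some $0<a<1$. Evaluating (4) at the optimum yields

$$
\mathcal G(\mathbf p_0,\pi_1)_1=\frac{a^3}{a\cdot a}=a,\qquad
\mathcal G(\mathbf p_0,\pi_2)_1=\frac{a^3}{1\cdot a}=a^2.
$$

The functions are thus not equivalent. When $\phi$ is continuous, the two values also differ for all positive initial vectors close to $\mathbf p_0$.

The sufficiency argument in [3] treats the denominator as determined by the numerator. However, the set $G_\pi$ does not record which matrix belongs to which factor, and here the numerator has a symmetry that the denominator lacks.

## 4. The corrected equivalence condition

### 4.1. Relationship between the function and the factorization

The first counterexample suggests looking at individual rows, and the second requires keeping the denominator.

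**Definition 2.** The *weight* of a set $B\subseteq R$ under $\pi$ is

$$
w_\pi(B)=|\{i:B\in O^\pi_{F_i}\}|-|\{i:B\in O^\pi_{P_i}\}|.
$$

In Table 1, both functions give weight $1$ to the eight pairs, weight $-1$ to the two quadruples and to $R$, and weight $0$ to all other sets.

A rank $r$ lies in exactly one row of each matrix. There are $n$ families and $n$ parent sets, so

$$
\sum_{B\ni r}w_\pi(B)=0. \tag{5}
$$

If $q_r>0$, every row containing $r$ has positive mass, and collecting equal factors in (1) gives

$$
\mathcal M(\mathbf q,\pi)_r=\prod_{B\ni r}\mathbf q(B)^{w_\pi(B)}. \tag{6}
$$

### 4.2. The condition and its proof

**Theorem 1.** *Let $\mathcal A$ be an EDA as in Section 2, with any Bayesian network and any support-preserving selection $\phi$. Two injective functions $\pi_1$ and $\pi_2$ are equivalent under $\mathcal A$ if and only if $w_{\pi_1}=w_{\pi_2}$.*

**Proof.** Firstly, suppose that the weights are equal. The maps $\mathcal M(\cdot,\pi_1)$ and $\mathcal M(\cdot,\pi_2)$ agree on positive vectors by (6), and hence on $\Omega$ by (2). So the functions are equivalent.

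Secondly, suppose that $d=w_{\pi_1}-w_{\pi_2}$ is not zero. Choose a rank $r$ belonging to a set on which $d$ is nonzero, and consider the multilinear polynomial

$$
H(\mathbf v)=\sum_{B\ni r}d(B)\prod_{s\in B\setminus\{r\}}(1-v_s).
$$

It is nonzero, since different sets $B$ give different monomials in the variables $1-v_s$. Expand it in the variables $v_s$, and let $\gamma\prod_{s\in T}v_s$ be a nonzero term of least degree. By (5), $H(\mathbf 0)=0$, so $T\neq\emptyset$. When $v_s=0$ for all $s\notin T$, every other term of $H$ vanishes.

Let $\mathbf p_0$ be uniform on $T\cup\{r\}$. Then $\mathbf q=\phi(\mathbf p_0)$ also has support $T\cup\{r\}$. For $z>0$, substitute $v_s=1-e^{-zq_s}$ in $H$ and multiply by $e^{-zq_r}$:

$$
\sum_{B\ni r}d(B)\,e^{-z\mathbf q(B)}=\gamma\, e^{-zq_r}\prod_{s\in T}\big(1-e^{-zq_s}\big). \tag{7}
$$

Now apply Frullani's formula $\log a=\int_0^\infty(e^{-z}-e^{-az})\,\frac{dz}{z}$, valid for $a>0$, to each factor of (6). The terms $e^{-z}$ cancel by (5), and (7) gives

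$$
\log\frac{\mathcal M(\mathbf q,\pi_1)_r}{\mathcal M(\mathbf q,\pi_2)_r}
=\sum_{B\ni r}d(B)\log\mathbf q(B)
=-\gamma\int_0^\infty e^{-zq_r}\prod_{s\in T}\big(1-e^{-zq_s}\big)\,\frac{dz}{z}.
$$

The integrand is strictly positive and $\gamma\ne0$. Therefore $\mathcal G(\mathbf p_0,\pi_1)\neq\mathcal G(\mathbf p_0,\pi_2)$. □

### 4.3. The role of selection

The weights do not involve $\phi$, so Theorem 1 confirms the assertion in [3] that the classes are independent of the selection operator. The proof gives more: two non-equivalent functions are separated in the first generation by one initial vector that works for every $\phi$.

For binary tournament selection, necessity also follows from the known argument of [6,7]. This operator squares each tail sum $\sum_{s\ge r}p_s$, so its image contains every positive vector. Equivalence then makes the two products (6), which are homogeneous of degree zero, equal as rational functions, and unique factorization identifies their exponents. That reasoning does not cover Section 2.2 in general. For example, the operator that returns the uniform vector on the support of its input has a finite image. The proof above applies to it because the sign of the integral is known for every $\mathbf q$ with the chosen support.

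## 5. Equivalence classes. Case study: chordal Markov networks

Let $\mathcal B_\pi$ be the set of all rows of the matrices in $G_\pi$, with no record of the matrix that each came from. If $B$ is a row of $O_K^\pi$, then $K$ is exactly the set of coordinates that are constant on $\pi(B)$. Thus $B$ determines $K$, and $w_\pi(B)=c(K)$. It follows that

$$
\mathcal B_\pi=\{B:w_\pi(B)>0\}. \tag{8}
$$

### 5.1. Chordal factorizations

The maximal cliques $C_1,\dots,C_m$ of a chordal graph can be ordered so that each separator $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$, $j\ge2$, lies in an earlier clique [9]. Empty separators are allowed. We call the factorization *chordal* if its irreducible expression is

$$
\frac{\prod_{j=1}^m p(\boldsymbol x_{C_j})}{\prod_{j=2}^m p(\boldsymbol x_{S_j})}
=p(\boldsymbol x_{C_1})\prod_{j=2}^m p(\boldsymbol x_{C_j\setminus S_j}\mid\boldsymbol x_{S_j}). \tag{9}
$$

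In this case the denominator can be ignored. The reason is the classical uniqueness of a log-linear distribution with given marginals [9], whose proof we include.

**Corollary 1.** *If the factorization of $\mathcal A$ is chordal, then $\pi_1$ and $\pi_2$ are equivalent if and only if $\mathcal B_{\pi_1}=\mathcal B_{\pi_2}$. In particular, $G_{\pi_1}=G_{\pi_2}$ implies equivalence.*

**Proof.** Necessity follows from Theorem 1 and (8).

For sufficiency, note that for positive $p$ the distribution (9) has the same clique marginals as $p$. To see this, add its factors one at a time. The $j$-th factor leaves the distribution of the earlier variables unchanged. The marginal on $S_j$ is already correct, because $S_j$ lies in an earlier clique, so the marginal on $C_j$ is correct too.

Suppose now that $\mathcal B_{\pi_1}=\mathcal B_{\pi_2}=\mathcal B$. For positive $\mathbf q$, put $\mathbf a=\mathcal M(\mathbf q,\pi_1)$ and $\mathbf b=\mathcal M(\mathbf q,\pi_2)$. We have just seen that $\mathbf a(B)=\mathbf q(B)=\mathbf b(B)$ for all $B\in\mathcal B$, so $\mathbf a-\mathbf b$ is orthogonal to the indicator vectors of these sets. Every separator row is a disjoint union of clique rows, so by (9) the vectors $\log\mathbf a$ and $\log\mathbf b$ lie in the span of the same indicators. Consequently,

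$$
\sum_{r\in R}(a_r-b_r)(\log a_r-\log b_r)=0.
$$

Each summand is nonnegative and vanishes only if $a_r=b_r$. Hence $\mathbf a=\mathbf b$, and (2) extends this equality to every $\mathbf q\in\Omega$. □

### 5.2. Factorizations without overlaps

For marginal product factorizations, which include the univariate model of [2], the matrix criterion is true as published.

**Corollary 2.** *If the factorization of $\mathcal A$ is $\prod_j p(\boldsymbol x_{C_j})$ with pairwise disjoint sets $C_j$, then $\pi_1$ and $\pi_2$ are equivalent if and only if $G_{\pi_1}=G_{\pi_2}$.*

**Proof.** Distinct rows of one matrix are disjoint. Rows of different matrices always intersect, since they prescribe the values of disjoint sets of variables. So the matrix containing a row $B$ consists of $B$ and the members of $\mathcal B_\pi$ disjoint from it. Thus $\mathcal B_\pi$ and $G_\pi$ determine each other, and Corollary 1 applies. □

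### 5.3. The chain on $\{0,1\}^3$

**Corollary 3.** *Under the factorization (3), the injective functions on $\{0,1\}^3$ form exactly 315 equivalence classes.*

**Proof.** Regard $\mathcal B_\pi$ as the edge set of a graph on $\{1,\dots,8\}$. In Table 1 this graph consists of the two disjoint cycles $(1,7,2,5)$ and $(3,8,4,6)$. As $\pi$ varies, we obtain precisely the relabelings of this graph, and by Corollary 1 they correspond to the classes. There are $\frac12\binom84=35$ ways to divide the vertices into two quadruples, and three 4-cycles on each quadruple. The total is $35\cdot3\cdot3=315$. □

Each of these graphs splits into an unordered pair of perfect matchings in two ways, as Table 1 illustrates. Hence $G_\pi$ takes 630 values, which is the number of classes reported in [3, Section 8.1]. Every class was counted there twice.

## 6. Factorizations and neighborhood systems

For $\boldsymbol x,\boldsymbol y\in\mathcal X$, define

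$$
D(\boldsymbol x,\boldsymbol y)=\sum_{K:\ \boldsymbol x_K\ne\boldsymbol y_K}c(K).
$$

For the chordal factorizations considered in [3], this is the distance of [3, Eq. (19)]. A solution $\boldsymbol x$ is a local optimum if no better solution $\boldsymbol y$ has $D(\boldsymbol x,\boldsymbol y)=1$. Theorem 2 and Corollary 1 of [3] state that distances and local optima are invariants of a class. Their proofs rely on the implication refuted in Section 3.2, but their conclusions are correct.

**Corollary 4.** *For any Bayesian network, if $\pi_1$ and $\pi_2$ are equivalent under $\mathcal A$, then $D(\pi_1(r),\pi_1(s))=D(\pi_2(r),\pi_2(s))$ for all $r,s\in R$. In particular, their local optima occupy the same ranks.*

**Proof.** The solutions $\pi(r)$ and $\pi(s)$ differ on $K$ exactly when the row of $O_K^\pi$ containing $r$ omits $s$. Therefore

$$
D(\pi(r),\pi(s))=\sum_{B:\ r\in B,\ s\notin B}w_\pi(B),
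$$

and Theorem 1 applies. □

## 7. Conclusions

The matrix criterion of [3] is neither necessary nor sufficient for general Bayesian networks. For the infinite population algorithm of Section 2, the class of an injective function is described exactly by the signed count $w_\pi$ of the rows of its matrices, whichever support-preserving selection is used. For chordal factorizations the numerator rows alone suffice. For marginal products those rows also determine the matrices, and the original statement is recovered.
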